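# Necessary optimality conditions for robust multiobjective optimization problems in Asplund spaces: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the multiplier rule of Saadati and Oveisiha for weakly robust efficient solutions of nonsmooth multiobjective problems with uncertain constraints. One maximum function is minimized over the graph of the objective, and one directional estimate for this function produces all the multipliers. The only calculus rule quoted is the fuzzy sum rule. For every locally Lipschitz objective we obtain the multiplier rule in coderivative form. The scalarized form, in which it was originally stated, is false in this generality. We prove that form when the objective is $w^*$-strictly Lipschitzian or the dual of the ordering cone has a norm compact base. For every other ordering cone with nonempty interior, we show that it fails for some Lipschitz objective.

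**Keywords** Robust multiobjective optimization · Optimality conditions · Limiting subdifferential · Coderivative · Asplund space

**Mathematics Subject Classification (2020)** 49J52 · 90C29 · 90C46

## 1. Introduction

In *robust optimization*, a decision is admissible only if it meets the constraints for every value of an uncertain parameter [1]. Multiplier rules for such problems must therefore handle maxima of infinitely many functions. For nonsmooth *multiobjective* problems in finite dimensions, Chuong [2] obtained a rule in terms of limiting subdifferentials. Saadati and Oveisiha [11] stated an extension to Asplund spaces and general ordering cones. Related conditions for highly robust solutions, with finitely many objectives, appear in [9].

Let $Z$ and $Y\ne\{0\}$ be Asplund spaces and let $f:Z\to Y$ be locally Lipschitz. Let $K\subset Y$ be a pointed closed convex cone. As is implicit in the notion of weak efficiency, we assume $\operatorname{int}K\ne\emptyset$. Given a nonempty sequentially compact space $\mathcal U$ and functions $g_i:Z\times\mathcal U\to\mathbb R$, the robust problem is
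$$
(\mathrm{RP})\qquad \min\nolimits_K\ f(z)\quad\text{s.t.}\quad g_i(z,u)\le0,\quad \forall u\in\mathcal U,\ i=1,\dots,n .
$$
Its feasible set is denoted by $F$, and $K^+$ is the cone of functionals in $Y^*$ that are nonnegative on $K$.

**Definition 1.1.** Let $\bar z\in F$.

(i) The point $\bar z$ is *weakly robust efficient*, written $\bar z\in\mathcal S^w(RP)$, if no $z\in F$ satisfies $f(z)-f(\bar z)\in-\operatorname{int}K$.

(ii) It is *properly robust efficient*, written $\bar z\in\mathcal S^{pr}(RP)$, if it minimizes $\langle y^*,f\rangle$ over $F$ for some $y^*\in\operatorname{int}K^+$.

The main theorem of [11], Theorem 3.2, asserts that every $\bar z\in\mathcal S^w(RP)$ admits a nonzero pair $(y^*,\mu)\in K^+\times\mathbb R^n_+$ satisfying complementary slackness and
$$
0\in\partial\langle y^*,f\rangle(\bar z)+\sum_{i=1}^n\mu_iC_i .
$$
Here $C_i$ is the weak$^*$ closed convex hull of the subgradients of $g_i$ at the worst-case parameters. The theorem also asserts that $y^*\neq0$ under a constraint qualification. Its proof rests on five quoted lemmas, one of which is already a fuzzy multiplier rule for (RP). Our aim is a direct proof that quotes none of them.

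The statement needs one correction. In [11, Lemma 2.1(ii)], the set $\partial\langle y^*,f\rangle(\bar z)$ is identified with the normal coderivative $D^*f(\bar z)(y^*)$. For infinite-dimensional $Y$ this identity can fail, and **the theorem as printed is false**, even in Hilbert spaces (Example 3.1). We prove the coderivative form under the original hypotheses, which gives the printed form whenever the identity holds. We also prove the printed form directly for $w^*$-strictly Lipschitzian objectives, and for exactly those pairs $(Y,K)$ for which it is true for all locally Lipschitz objectives. These include all finite-dimensional $Y$. The constraint qualification has to be read jointly over the active constraints (Example 3.2).

Section 2 contains the notation, the tools and the assumptions. Section 3 contains the proof, its consequence for properly robust efficient solutions, and the examples.

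## 2. Preliminaries

All spaces are real Asplund spaces. Products of two such spaces are Asplund, and bounded sequences in their duals have weak$^*$ convergent subsequences; see [7, Section 2.2]. We write $\operatorname{co}$ for the convex hull, $\operatorname{cl}^*$ for the weak$^*$ closure and $\delta_\Gamma$ for the indicator function of a set $\Gamma$.

The *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of all $x^*$ such that
$$
\varphi(x')\ge\varphi(x)+\langle x^*,x'-x\rangle+o(\|x'-x\|)\quad\text{as }x'\to x .
$$
Thus, given $x_k^*\in\widehat\partial\varphi_k(x_k)$ and a direction $d$, we can choose $t_k\downarrow0$ with
$$
\langle x_k^*,d\rangle\le\frac{\varphi_k(x_k+t_kd)-\varphi_k(x_k)}{t_k}+\frac1k. \tag{2.1}
$$

For locally Lipschitz $\varphi$, the *limiting subdifferential* $\partial\varphi(\bar x)$ is the set of weak$^*$ limits of sequences $x_k^*\in\widehat\partial\varphi(x_k)$ with $x_k\to\bar x$. This agrees with the epigraphical definition used in [11], by [7, Theorem 2.34]. Subgradients of either kind are bounded in norm by the local Lipschitz constant.

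For a closed set $\Gamma$, the *Fréchet normal cone* is $\widehat N(x;\Gamma):=\widehat\partial\delta_\Gamma(x)$. The *limiting normal cone* $N(\bar x;\Gamma)$ is obtained from it by the same limiting process, with $x_k\in\Gamma$. The *normal coderivative* of $f$ is
$$
D^*f(\bar z)(y^*):=\{z^*\mid (z^*,-y^*)\in N((\bar z,f(\bar z));\operatorname{gph}f)\}.
$$

We quote one calculus rule, Fabian's fuzzy sum rule. It is the basic property of Asplund spaces on which the limiting calculus is built.

**Lemma 2.1.** (See [5] and [7, Theorem 2.33].) *Let $\varphi_1$ be Lipschitz around $x$, and let $\varphi_2$ be lower semicontinuous around $x$ and finite at $x$. For every $x^*\in\widehat\partial(\varphi_1+\varphi_2)(x)$ and $\varepsilon>0$ there are $x_j$ and $x_j^*\in\widehat\partial\varphi_j(x_j)$, $j=1,2$, such that $\|x_j-x\|\le\varepsilon$ and $\|x_1^*+x_2^*-x^*\|\le\varepsilon$.*

The standard mean value inequality [7, Corollary 3.51] follows in a few lines, which we include for completeness.

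**Lemma 2.2.** *If $\varphi$ is Lipschitz on an open set containing $[a,b]$, then $\varphi(b)-\varphi(a)\le\langle c^*,b-a\rangle$ for some $c\in[a,b]$ and $c^*\in\partial\varphi(c)$. In particular, taking $b=a$ gives $\partial\varphi(a)\ne\emptyset$.*

*Proof.* Choose $a^*$ with $\langle a^*,b-a\rangle=\varphi(b)-\varphi(a)$. The function $\varphi-a^*$ has equal values at $a$ and $b$, so it has a minimizer $c$ on $[a,b]$ with $c\ne b$ unless $a=b$. Then $a^*\in\widehat\partial(\varphi+\delta_{[a,b]})(c)$. Fréchet normals to the segment at points near $c$ are nonpositive on $b-a$. Hence Lemma 2.1 gives $c_k\to c$ and $c_k^*\in\widehat\partial\varphi(c_k)$ with $\liminf_k\langle c_k^*,b-a\rangle\ge\langle a^*,b-a\rangle$. Let $c^*$ be the weak$^*$ limit of a subsequence. ∎

Fix $e\in\operatorname{int}K$ and $r>0$ such that $K$ contains the closed ball of radius $r$ about $e$. Then
$$
r\|y^*\|\le\langle y^*,e\rangle\quad\text{for all }y^*\in K^+. \tag{2.2}
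$$
So the base $B:=\{b^*\in K^+\mid\langle b^*,e\rangle=1\}$ of $K^+$ is convex and weak$^*$ compact. It is nonempty because $K\neq Y$. Its support function
$$
\sigma(y):=\max_{b^*\in B}\langle b^*,y\rangle
$$
is sublinear and Lipschitz. Elements of $B$ are negative on the open convex cone $-\operatorname{int}K$, and any point outside this cone can be separated from it. Therefore
$$
y\notin-\operatorname{int}K\iff\sigma(y)\ge0. \tag{2.3}
$$

**Definition 2.1.** (See [7, Definition 3.25].) The locally Lipschitz map $f$ is *$w^*$-strictly Lipschitzian* at $\bar z$ if
$$
\Big\langle v_k^*,\frac{f(z_k+t_kv)-f(z_k)}{t_k}\Big\rangle\to0
$$
whenever $v\in Z$, $z_k\to\bar z$, $t_k\downarrow0$ and $v_k^*\xrightarrow{w^*}0$ in $Y^*$.

**Assumptions.** Fix $\bar z\in F$. We keep the hypotheses of [11] and their labels; (A3) only introduces notation.

- **(A1)** The functions $g_i(\cdot,u)$ have a common Lipschitz constant on an open neighborhood $U$ of $\bar z$.
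- **(A2)** Each $g_i(z,\cdot)$, $z\in U$, is upper semicontinuous.
- **(A3)** On $U$, put $\psi_i(z):=\max_{u\in\mathcal U}g_i(z,u)$ and $\psi:=\max_i\psi_i$. The maxima are attained by (A2) and sequential compactness. Put $\mathcal U_i(\bar z):=\{u\mid g_i(\bar z,u)=\psi_i(\bar z)\}$.
- **(A4)** If $z_k\to\bar z$, $u_k\to\bar u\in\mathcal U_i(\bar z)$, $z_k^*\in\partial_zg_i(z_k,u_k)$ and $z_k^*\xrightarrow{w^*}z^*$, then $z^*\in\partial_zg_i(\bar z,\bar u)$.

We abbreviate
$$
C_i:=\operatorname{cl}^*\operatorname{co}\Big(\bigcup\{\partial_zg_i(\bar z,u)\mid u\in\mathcal U_i(\bar z)\}\Big),\qquad I_0:=\{i\mid\psi_i(\bar z)=0\}.
$$
Each $C_i$ is convex, nonempty by Lemma 2.2, and weak$^*$ compact by (A1).

**Definition 2.2.** The *constraint qualification* (CQ) holds at $\bar z$ if $0\notin\operatorname{co}\bigcup_{i\in I_0}C_i$.

This condition is implied by [11, Definition 2.3] when the hull there is taken over all its indices together. That is the reading which gives the extended Mangasarian–Fromovitz condition for smooth data, as intended in [11].

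## 3. Robust necessary optimality conditions

The idea is to treat the value of the objective as an independent variable $y$. The objective then enters through the convex function $\sigma$, which can be estimated together with the constraints. All the nonconvexity of $f$ stays in its graph.

**Theorem 3.1.** *Let $\bar z\in\mathcal S^w(RP)$ and let (A1)–(A4) hold. There are $y^*\in K^+$ and $\mu\in\mathbb R^n_+$ with $\|y^*\|+\|\mu\|=1$, and $\bar u_1,\dots,\bar u_n\in\mathcal U$, such that*
$$
0\in D^*f(\bar z)(y^*)+\sum_{i=1}^n\mu_iC_i, \tag{3.1}
$$
$$
\mu_i\max_{u\in\mathcal U}g_i(\bar z,u)=\mu_ig_i(\bar z,\bar u_i)=0,\qquad i=1,\dots,n, \tag{3.2}
$$
*and the following hold.*

(i) *If (CQ) holds at $\bar z$, then $y^*\ne0$.*

(ii) *If $B$ is norm compact (for instance, if $\dim Y<\infty$), or if $f$ is $w^*$-strictly Lipschitzian at $\bar z$, then*
$$
0\in\partial\langle y^*,f\rangle(\bar z)+\sum_{i=1}^n\mu_iC_i. \tag{3.3}
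$$

*Proof.* Apart from the normalization, all assertions are invariant under positive scaling of $(y^*,\mu)$. So it suffices to find a nonzero pair.

**Step 1: Minimization over the graph.** Put $\bar x:=(\bar z,f(\bar z))$ and define a Lipschitz function on $U\times Y$ by
$$
\theta(z,y):=\max\{\sigma(y-f(\bar z)),\ \psi(z)\}.
$$
Then $\theta(\bar x)=0$. Moreover, $\theta(z,f(z))\ge0$ on $U$: for $z\in F$ this follows from (2.3), and otherwise $\psi(z)>0$. Hence $0\in\widehat\partial(\theta+\delta_{\operatorname{gph}f})(\bar x)$. Lemma 2.1 gives $x_k=(z_k,y_k)\to\bar x$, $p_k\to\bar z$ and
$$
\begin{gathered}
x_k^*=(z_k^*,y_k^*)\in\widehat\partial\theta(x_k),\qquad (p_k^*,-q_k^*)\in\widehat N((p_k,f(p_k));\operatorname{gph}f),\\
\|z_k^*+p_k^*\|+\|y_k^*-q_k^*\|\to0 .
\end{gathered} \tag{3.4}
$$
The sequence $(x_k^*)$ is bounded, so we may assume $x_k^*\xrightarrow{w^*}x^*=(z^*,y^*)$. Then $(p_k^*,q_k^*)\xrightarrow{w^*}(-z^*,y^*)$, and
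$$
-z^*\in D^*f(\bar z)(y^*). \tag{3.5}
$$

**Step 2: The multipliers.** We claim that $x^*$ belongs to
$$
Q:=\operatorname{co}\Big((\{0\}\times B)\cup\bigcup_{i\in I_0}(C_i\times\{0\})\Big).
$$
This set is weak$^*$ compact, being the convex hull of finitely many weak$^*$ compact convex sets. By separation, it suffices to prove $\langle x^*,d\rangle\le\max_{\xi^*\in Q}\langle\xi^*,d\rangle$ for each $d=(v,w)\in Z\times Y$. By (2.1), choose $t_k\downarrow0$ with
$$
\langle x_k^*,d\rangle-\frac1k\le\Delta_k:=\frac{\theta(x_k+t_kd)-\theta(x_k)}{t_k}.
$$
Along a subsequence, one of two cases occurs.

*Case 1:* $\theta(x_k+t_kd)=\sigma(y_k+t_kw-f(\bar z))$. Since $\theta(x_k)\ge\sigma(y_k-f(\bar z))$, sublinearity gives $\Delta_k\le\sigma(w)$. Thus $\langle x^*,d\rangle\le\sigma(w)$, which is the maximum of $\langle\cdot,d\rangle$ over $\{0\}\times B\subset Q$.

*Case 2:* $\theta(x_k+t_kd)=g_i(z_k+t_kv,u_k)$, where $i$ is fixed and $u_k\to\bar u$ in $\mathcal U$. These values tend to $\theta(\bar x)=0$, so $g_i(\bar z,u_k)\to0$ by (A1). By (A2) and feasibility,
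$$
0\le g_i(\bar z,\bar u)\le\psi_i(\bar z)\le0 .
$$
Hence $i\in I_0$ and $\bar u\in\mathcal U_i(\bar z)$. Since $\theta(x_k)\ge g_i(z_k,u_k)$, Lemma 2.2 gives, for large $k$, points $c_k\in[z_k,z_k+t_kv]$ and $c_k^*\in\partial_zg_i(c_k,u_k)$ with $\Delta_k\le\langle c_k^*,v\rangle$. By (A1), a subsequence of $(c_k^*)$ has a weak$^*$ limit $c^*$, and $c^*\in C_i$ by (A4). Thus $\langle x^*,d\rangle\le\langle(c^*,0),d\rangle$ with $(c^*,0)\in Q$.

This proves the claim. Consequently there are $b^*\in B$ and $\lambda,\mu_1,\dots,\mu_n\ge0$, with $\mu_i=0$ for $i\notin I_0$, such that
$$
y^*=\lambda b^*,\qquad z^*\in\sum_{i=1}^n\mu_iC_i,\qquad\lambda+\sum_{i=1}^n\mu_i=1. \tag{3.6}
$$
So $y^*\in K^+$ and $(y^*,\mu)\ne0$. Relations (3.5) and (3.6) give (3.1), and (3.2) holds for any $\bar u_i\in\mathcal U_i(\bar z)$.

**Step 3: Assertions (i) and (ii).** Since $f$ is locally Lipschitz, the normal cone inclusion in (3.4) says that
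$$
\langle p_k^*,z-p_k\rangle-\langle q_k^*,f(z)-f(p_k)\rangle\le o(\|z-p_k\|).
$$
Also, $\theta(z,y+w)-\theta(z,y)\le\max\{\sigma(w),0\}$, so $\langle y_k^*,w\rangle\le\max\{\sigma(w),0\}$ for all $w$. The right side is the support function of the weak$^*$ compact convex set $[0,1]B$. Therefore
$$
p_k^*\in\widehat\partial\langle q_k^*,f\rangle(p_k),\qquad y_k^*\in[0,1]B\subset K^+. \tag{3.7}
$$

(i) Suppose $y^*=0$. Then $\|y_k^*\|\to0$ by (2.2), and so $\|q_k^*\|\to0$. The first inclusion in (3.7) and the Lipschitz property of $f$ give $\|p_k^*\|\to0$. Thus $z^*=0$ and $\lambda=0$ in (3.6), contrary to (CQ).

(ii) Apply Lemma 2.1 to the subgradient $p_k^*$ of the sum $\langle y^*,f\rangle+\langle q_k^*-y^*,f\rangle$. We obtain $a_k,s_k\to\bar z$ and
$$
a_k^*\in\widehat\partial\langle y^*,f\rangle(a_k),\qquad s_k^*\in\widehat\partial\langle q_k^*-y^*,f\rangle(s_k),\qquad\|a_k^*+s_k^*-p_k^*\|\to0 .
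$$
For each $v\in Z$, (2.1) gives $t_k\downarrow0$ with
$$
\langle s_k^*,v\rangle\le\Big\langle q_k^*-y^*,\frac{f(s_k+t_kv)-f(s_k)}{t_k}\Big\rangle+\frac1k .
$$
The right side tends to $0$. For $w^*$-strictly Lipschitzian $f$ this is the definition. For norm compact $B$, (3.7) and (3.4) give $\|q_k^*-y^*\|\to0$, while the quotients are bounded. Using both $v$ and $-v$, we get $s_k^*\xrightarrow{w^*}0$. Hence $a_k^*\xrightarrow{w^*}-z^*$, so $-z^*\in\partial\langle y^*,f\rangle(\bar z)$. Together with (3.6), this is (3.3). ∎

**Remark 3.1.**

(i) The proof of [11, Theorem 3.2] starts from a quoted fuzzy multiplier rule and treats bounded and unbounded multipliers separately. It then invokes coderivative scalarization, the rule for finite maxima, the limiting sum rule and the estimate $\partial\psi_i(\bar z)\subset C_i$.

The shortest earlier route we know applies to scalar objectives and to $K=\mathbb R^p_+$. It uses Fermat's rule for $z\mapsto\theta(z,f(z))$, followed by the last three of these formulas; see [2] and the proof of [11, Theorem 3.3]. For a general cone that route also needs a chain rule for $\sigma(f(\cdot)-f(\bar z))$.

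Step 2 is the argument needed for $\partial\psi_i(\bar z)\subset C_i$ alone, with Case 1 added. Run on $Z\times Y$, it makes the maximum rule, the limiting sum rule and the chain rule unnecessary. The multipliers arise as convex weights, so they can neither blow up nor vanish in the limit.

(ii) The individual devices are known. The function $\sigma$ is the Gerstewitz functional [6], used for multiplier rules in [4]. Coderivative multiplier rules for vector problems appear in [12]. Step 2 is an estimate of Danskin–Clarke type [3, Section 2.8], and its mean value argument is used for robust constraints in [2] and, in Asplund spaces, in [9]. More general supremum formulas are given in [8]. The proof of (ii) adapts that of the scalarization theorem [7, Theorem 3.28]. The simplification lies in applying the directional estimate once, to the objective and all the constraints together, on $Z\times Y$.

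The scalar case of Theorem 3.1 yields [11, Theorem 3.3], with no compactness condition on $f$ or $B$.

**Corollary 3.2.** *Let $\bar z\in\mathcal S^{pr}(RP)$ and let (A1)–(A4) hold. Then (3.2) and (3.3) hold for some $\bar u_i\in\mathcal U$, $y^*\in K^+$ and $\mu\in\mathbb R^n_+$ such that $\|y^*\|+\|\mu\|=1$ and $\bar z$ minimizes $\langle y^*,f\rangle$ over $F$. Under (CQ), $y^*\ne0$.*

*Proof.* Let $\bar z$ minimize $\langle\bar y^*,f\rangle$ over $F$, where $\bar y^*\in\operatorname{int}K^+$. Since $K^+\ne Y^*$, we have $\bar y^*\neq0$. Apply Theorem 3.1 to the objective $\langle\bar y^*,f\rangle$ and the cone $\mathbb R_+$, obtaining multipliers $(\lambda,\mu)$. Then normalize $(\lambda\bar y^*,\mu)$. ∎

The first example below shows that the hypothesis in Theorem 3.1(ii) cannot be dropped, and that its condition on $B$ is exact.

**Example 3.1.** Suppose that $(w_k)_{k\ge0}$ is a sequence in $Y$ such that
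$$
w_k\to0\text{ weakly},\qquad\sigma\ge1\text{ on every segment }[w_k,w_{k+1}]. \tag{3.8}
$$
For a concrete instance, take
$$
Y=\mathbb R\times\ell^2,\qquad K=\{(s,\xi)\mid s\ge\|\xi\|\},\qquad e=(1,0).
$$
Then $\sigma(s,\xi)=s+\|\xi\|$, and $w_k=(0,2e_k)$ satisfies (3.8) for any orthonormal sequence $(e_k)$.

Let $Z=\mathbb R$, let $\mathcal U$ be a single point, and take the single constraint $g_1\equiv-1$. Then (A1)–(A4) hold and $F=\mathbb R$. Define $h:\mathbb R\to Y$ by $h(2^{-k})=2^{-k}w_k$ and affine interpolation, with $h(z)=0$ for $z\le0$ and $h(z)=zw_0$ for $z\ge1$. On $(2^{-k-1},2^{-k})$ its slope is $2w_k-w_{k+1}$. These slopes are bounded and $h$ is continuous, so $h$ is Lipschitz. Put
$$
f(z):=h(z)-ze .
$$
For $z>0$, the point $h(z)/z$ lies on one of the segments in (3.8). Hence $\sigma(f(z))=\sigma(h(z))-z\ge0$ for all $z\in\mathbb R$, and $0\in\mathcal S^w(RP)$ by (2.3).

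The slopes $2w_k-w_{k+1}$ tend weakly to zero. So, for each $y^*$, the Lipschitz constant of $\langle y^*,h\rangle$ on $[-\varepsilon,\varepsilon]$ tends to zero with $\varepsilon$. It follows that
$$
\partial\langle y^*,f\rangle(0)=\{-\langle y^*,e\rangle\}.
$$
Now (3.2) forces $\mu=0$, and for $y^*\in K^+$, (3.3) and (2.2) then force $y^*=0$. Thus the printed conclusion of [11, Theorem 3.2] fails. The map $h$ is modeled on the known example separating the normal and mixed coderivatives [7, Example 1.35]. The scalarization result [7, Theorem 1.90], cited in [11], concerns the mixed one.

Finally, a sequence satisfying (3.8) exists whenever $B$ is not norm compact. In that case there are $b_k^*\xrightarrow{w^*}b^*$ in $B$ with $\inf_k\|b_k^*-b^*\|>0$. Choose a bounded sequence $(v_k)$ with $\langle b_k^*-b^*,v_k\rangle=3$. An Asplund space contains no copy of $\ell^1$, so by Rosenthal's theorem [10] each bounded sequence in it has a weakly Cauchy subsequence. Passing to subsequences, we may assume that $(v_k)$ is weakly Cauchy and $\langle b_k^*-b^*,v_{k-1}\rangle\to0$. Then $w_k:=v_k-v_{k-1}$ is weakly null and $\langle b_k^*,w_k\rangle\to3$.

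Pass to a subsequence of the pairs $(b_k^*,w_k)$ along which $\langle b_k^*,w_{k+1}\rangle\to0$ and $\langle b_{k+1}^*-b^*,w_k\rangle\to0$. The values of $\frac12(b_k^*+b_{k+1}^*)\in B$ at $w_k$ and at $w_{k+1}$ then both tend to $3/2$. Discarding finitely many terms gives (3.8).

Consequently, for fixed $(Y,K)$, the rule (3.2)–(3.3) holds for all locally Lipschitz problems satisfying (A1)–(A4) if and only if $B$ is norm compact.

The second example shows that our two conventions for reading [11] are necessary.

**Example 3.2.** Let $Y=\mathbb R$, let $\mathcal U$ be a single point, and let $\bar z=0$.

(i) Take $Z=\mathbb R^2$, $K=\mathbb R_+$, $f(z)=z_1$, $g_1(z)=z_1^2-z_2$ and $g_2(z)=z_1^2+z_2$. Then $F=\{0\}$, $C_1=\{(0,-1)\}$ and $C_2=\{(0,1)\}$. Neither $C_i$ contains $0$, but the first coordinate of (3.3) gives $y^*=0$. So (CQ) cannot be imposed one index at a time.

(ii) Take $Z=\mathbb R$, $K=\{0\}$, $f(z)=z$ and $g_1\equiv-1$. The condition in Definition 1.1(i) is vacuous, while (3.2) and (3.3) force $(y^*,\mu)=0$. So the assumption $\operatorname{int}K\ne\emptyset$ cannot be omitted.

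## References

[1] A. Ben-Tal, L. El Ghaoui and A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

[2] T. D. Chuong, Optimality and duality for robust multiobjective optimization problems, *Nonlinear Anal.* 134 (2016), 127–143.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] J. Dutta and C. Tammer, Lagrangian conditions for vector optimization in Banach spaces, *Math. Methods Oper. Res.* 64 (2006), 521–540.

[5] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* 30 (1989), 51–56.

[6] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* 67 (1990), 297–320.

[7] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

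[8] B. S. Mordukhovich and T. T. A. Nghia, Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data, *SIAM J. Optim.* 23 (2013), 406–431.

[9] M. Rahimi and M. Soleimani-damaneh, Characterization of highly robust solutions in multi-objective programming in Banach spaces, arXiv:2501.06640 (2025).

[10] H. P. Rosenthal, A characterization of Banach spaces containing $\ell^1$, *Proc. Natl. Acad. Sci. USA* 71 (1974), 2411–2413.

[11] M. Saadati and M. Oveisiha, Optimality conditions for robust nonsmooth multiobjective optimization problems in Asplund spaces, arXiv:2105.14366 (2021); *Bull. Belg. Math. Soc. Simon Stevin* 28, no. 4, doi:10.36045/j.bbms.210705. All statements and numbers cited here refer to the arXiv text.

[12] X. Y. Zheng and K. F. Ng, The Lagrange multiplier rule for multifunctions in Banach spaces, *SIAM J. Optim.* 17 (2006), 1154–1175.
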